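\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\SetKwFor{Upon}{upon}{do}{}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Buf}{\mathrm{Buf}}
\newcommand{\Match}{\mathrm{Match}}

\title{One-Pass Fair $k$-Center Clustering with Ratio $3+\epsilon$\\ on Almost Every Arrival Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair $k$-center clustering summarizes a dataset with $m$ demographic groups by at most $k$ centers, subject to a quota for each group. Guo, Lin, Jia and Chen gave a one-pass algorithm with ratio $5+\epsilon$ whose memory grows with the aspect ratio of the metric. We show that ratio $3+\epsilon$ is achievable on all but a $\delta$ fraction of the arrival orders of every instance. The memory is polynomial in $m$, $k$, $1/\epsilon$ and $1/\delta$, and is independent of the stream length and the aspect ratio. For two groups, our algorithm runs in polynomial time. For general $m$, we keep a summary of $O((mk+k^2/\delta)\epsilon^{-1}\log(2/\epsilon))$ points. On every order it yields ratio $5+\epsilon$ in polynomial time. On all but a $\delta$ fraction of the orders it yields ratio $4+\epsilon$ in polynomial time, and ratio $3+\epsilon$ with an extra factor $O(m)^k$ in the post-streaming time. The results extend to orders in which an adversary biases the arrival rates. We also prove two lower bounds. A ratio below $3$ requires storing $\Omega(n)$ points, even in uniformly random order. For three groups and rates biased by any fixed power of $k$, a ratio below $4$ is impossible in polynomial time and small memory unless $\mathrm{NP}=\mathrm{RP}$.
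\end{abstract}

\section{Introduction}

A summary of a dataset should be close to every record, and it should not be dominated by one category of records. Fair $k$-center clustering~\cite{KAM19} captures both requirements. The input is a set $S=S_1\cup\dots\cup S_m$ of $n$ points in a metric space, partitioned into groups. We may open at most $k_l$ centers in $S_l$, and we minimize the largest distance from a point to its closest center.

When the data arrive as a stream, the algorithm must discard most points without knowing which of them will be needed. A point that looks redundant may turn out to be the only suitable center for a later point. This is the source of the gap between the offline ratio $3$ and the one-pass ratio $5+\epsilon$ of Guo et al.~\cite{GLJC26}. In this paper we add a bounded buffer to their streaming stage and close the gap for almost every arrival order. We make no assumption on the metric or on the groups.

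\subsection{Related Work}

\paragraph{Offline fair $k$-center.}
Kleindessner et al.~\cite{KAM19} introduced the problem for data summarization. It is a special case of matroid center, for which Chen et al.~\cite{CLLW16} gave a $3$-approximation. Jones et al.~\cite{JNN20} obtained ratio $3$ by a faster matching algorithm. Thejaswi~\cite{The26} showed that any smaller constant ratio is NP-hard, even for two groups with positive quotas.

\paragraph{Streaming fair $k$-center.}
Kale~\cite{Kal19} gave one-pass algorithms for matroid center with ratio $17+\epsilon$ in polynomial time and $7+\epsilon$ by enumeration, using memory independent of the aspect ratio $\alpha$. Ratio $3+\epsilon$ is known with two passes~\cite{Kal19,CKR20}. For one pass, Lin et al.~\cite{LGJ24} obtained $7+\epsilon$. Guo et al.~\cite{GLJC26} improved this to $5+\epsilon$, with memory $O(k\log\alpha)$ for two groups and an extension to general $m$. This is the best published one-pass ratio for general metrics that we know of. Smaller ratios are known under geometric assumptions: $3+\epsilon$ with memory exponential in the doubling dimension~\cite{CPP24}, and, in Euclidean space, $4.42$ in polynomial time or $1+2\sqrt2+\epsilon$ in time exponential in $k$~\cite{LJGC26}.

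\paragraph{Random arrival orders.}
Random and semi-random orders have been studied for facility location and $k$-median~\cite{Lan18}, and a random order can sometimes replace a second pass~\cite{CFJ22}. Two earlier ideas underlie our approach. Kale~\cite{Kal19} observed that one pass gives ratio $3$ for a known radius if each selected representative arrives before its optimal center. Also, a greedy choice on a random prefix tends to leave a small residual instance, as in the correlation clustering algorithm of Ahn et al.~\cite{ACGMW15}. A random order does not by itself give Kale's condition, since the center of a two-point cluster comes first with probability $1/2$. We obtain the condition for some of the representatives and store every point that they leave uncovered.

\subsection{Our Contributions}

We state the upper bounds here for uniformly random order and failure probability $\delta$. The theorems also allow arrival rates that differ by a factor $\kappa$, with memory polynomial in $\kappa$.

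\begin{itemize}
\item For general $m$, we give a one-pass algorithm storing $O((mk+k^2/\delta)\epsilon^{-1}\log(2/\epsilon))$ points. In polynomial time it always achieves ratio $5+\epsilon$, and it achieves $4+\epsilon$ with probability $1-\delta$. Enumerating $(4em)^k$ subsets of the summary improves $4+\epsilon$ to $3+\epsilon$ (Thm.~\ref{thm:general}).
\item For $m=2$, the case of the main theorem of~\cite{GLJC26}, we achieve ratio $3+\epsilon$ with probability $1-\delta$ in polynomial time and with memory polynomial in $k$, $1/\epsilon$ and $1/\delta$ (Thm.~\ref{thm:two}).
\item We prove that $3$ is the best ratio with $o(n)$ stored points, regardless of running time (Thm.~\ref{thm:lb3}). For three groups and $\kappa=k^{\gamma}$, with any fixed $\gamma>0$, we prove that $4$ is the best ratio in polynomial time and small memory unless $\mathrm{NP}=\mathrm{RP}$ (Thm.~\ref{thm:lb4}).
\end{itemize}

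The ratios below $5$ rely on the randomness of the order. On worst-case orders, Thm.~\ref{thm:general} keeps the ratio of~\cite{GLJC26} and removes the dependence of the memory on $\alpha$.

\section{Preliminary and Algorithmic Framework}

The distance $d$ is symmetric and satisfies the triangle inequality; distinct points may be at distance $0$. The quotas $k_l$ are nonnegative integers with sum $k$. A set $C\subseteq S$ is \emph{fair} if $|C\cap S_l|\le k_l$ for every $l\in[m]$. Write
\[
\cost(C,X)=\max_{x\in X}d(x,C),\qquad r^*=\min_{C\text{ fair}}\cost(C,S),
\]
where $d(x,\emptyset)=\infty$ and $\cost(C,\emptyset)=0$. We assume $r^*<\infty$.

Each point arrives with its group label. An algorithm can evaluate distances among the stored points and the arriving point, and it must output stored points. Memory is the number of stored points. Our algorithms are deterministic and know neither $n$ nor $\alpha$. Their bookkeeping, measured in words, obeys the same memory bounds.

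\begin{definition}[$\kappa$-random order]
Let $\kappa\ge1$. An adversary fixes the instance and a weight $w(x)\in[1,\kappa]$ for each point. The weights are hidden from the algorithm. At each step, one of the remaining points arrives, chosen with probability proportional to its weight.
\end{definition}

The case $\kappa=1$ is the uniformly random order. Equivalently, each point $x$ arrives at an independent exponential time $t_x$ of rate $w(x)$. Conditioned on any prefix, the rest of the order is again $\kappa$-random.

\begin{definition}[$\lambda$-independent center set~\cite{GLJC26}]
A subset $\Gamma\subseteq X$ is a $\lambda$-independent center set of $X$ if its points are pairwise more than $\lambda$ apart and $\cost(\Gamma,X)\le\lambda$.
\end{definition}

Such a set is found greedily, by selecting each point that is farther than $\lambda$ from those already selected.

\subsection{Algorithmic Framework}\label{sec:framework}

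As in~\cite{GLJC26}, a streaming stage builds a summary and a post-streaming stage selects centers from it. Both stages work with a guess $r$ for $r^*$. We manage the guesses by applying the doubling and restarting techniques of~\cite{CCFM04,Guh09,Kal19} to each group.

Fix $\epsilon\in(0,1]$ and put
\[
\eta=\epsilon/100,\qquad g=1+\lceil\log_{1+\eta}(8/\eta)\rceil=O(\epsilon^{-1}\log(2/\epsilon)).
\]
The \emph{guesses} are the numbers $(1+\eta)^i$, $i\in\mathbb Z$. Alg.~\ref{alg:guess} maintains a lower bound $\Lambda$ on $r^*$, a coarse summary $H=\bigcup_lH_l$, and one \emph{run} for each guess in $[\Lambda,\Lambda/\eta)$.

\begin{algorithm}[ht]
\caption{Managing the guesses}\label{alg:guess}
Set $\Lambda\leftarrow0$ and $H_l\leftarrow\emptyset$ for all $l$\;
\Upon{arrival of $x\in S_l$}{
 Pass $x$ to every existing run\;
 \lIf{$d(x,H_l)>4\Lambda$}{add $x$ to $H_l$}
 \If{$|H_l|=k+1$}{
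  Let $\Lambda'$ be half the least distance between two points of $H_l$\;
  Delete the runs with guess $r<\Lambda'$\;
  For each guess $r\in[\Lambda',\Lambda'/\eta)$ with $r\ge\Lambda/\eta$, start a run with a copy of $H$\;
  Replace every $H_{l'}$ by a $4\Lambda'$-independent center set of it, and set $\Lambda\leftarrow\Lambda'$\;
 }
}
\end{algorithm}

The copy of $H$ given to a run is its \emph{seed} $Q$. It has at most $mk+1$ points, and the run keeps all of them. Let $T$ be the set of points that arrive later, and put $X=Q\cup T$ and $X_l=X\cap S_l$. Within a run, a set is \emph{separated} if its points are pairwise more than $2r$ apart.

A run is \emph{valid} if some fair $C^r\subseteq X$ has $\cost(C^r,X)\le r$. Whenever we analyze a run, we condition on the prefix at which it starts. This fixes $X$, and $T$ arrives in $\kappa$-random order. For a valid run we also fix $C^r$ and assign each point of $X$ to a center within distance $r$. This gives at most $k$ \emph{clusters}, each of diameter at most $2r$. Hence \emph{the points of a separated set lie in distinct clusters}, and there are at most $k$ of them.

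At the end of the stream, each run may propose fair sets $C$, each with a claim $\cost(C,X)\le cr$ for some $c\in\{3,4,5\}$. We give such a proposal the \emph{label} $(c+8\eta)r$. We also apply to $H$ the polynomial-time $3$-approximation for matroid center~\cite{CLLW16}. The resulting fair set $C_H$ gets the label $\cost(C_H,H)+8\Lambda$. The output is the set with the least label.

If $r^*>0$, let $r^\circ$ be the least guess that is at least $r^*/(1-8\eta)$.

\begin{lemma}\label{lem:guess}
On every order, the following hold.
\begin{enumerate}
\item[(1)] At most $g$ runs exist at any time. The guesses of the final runs belong to a set of at most $g$ guesses that depends only on the instance.
\item[(2)] The label of $C_H$, and of every proposal whose claim is true, is an upper bound on its cost on $S$.
\item[(3)] If $r^*=0$, or if no run with guess $r^\circ$ is started, then $C_H$ has label at most $(3+\epsilon)r^*$. Otherwise that run is valid and is never deleted, and $(c+8\eta)r^\circ\le(c+\epsilon)r^*$ for $c\in\{3,4,5\}$.
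\end{enumerate}
\end{lemma}

\begin{proof}
Let $\rho$ be the largest, over all $l$, of the optimal unconstrained $k$-center cost of $S_l$ alone. We show that after every step $\Lambda\le\min\{r^*,\rho\}$, each $H_l$ has at most $k$ points, these are pairwise more than $4\Lambda$ apart, and every arrived point of $S_l$ is within $8\Lambda$ of $H_l$.

Only an update of $\Lambda$ needs checking. At that moment $k+1$ points of one group are pairwise at least $2\Lambda'>4\Lambda$ apart. Any $k$ centers serve two of them by the same center, so $\Lambda'\le\min\{r^*,\rho\}$. The replacement removes at least one of these points. The covering radius becomes at most $8\Lambda+4\Lambda'\le8\Lambda'$, as required.

For (1), the current guesses are those in $[\Lambda,\Lambda/\eta)$. At the end $\Lambda\le\rho\le8\Lambda$, so they lie in $[\rho/8,\rho/\eta)$.

For (2), a seed is copied before the replacement, when $8\Lambda\le8\eta r$. Thus each point of $S_l$ is within $8\eta r$ of $X_l$. It is also within $8\Lambda$ of the final $H_l$. The triangle inequality gives both bounds.

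For (3), if $r^*=0$ then $\Lambda=0$ and $C_H$ has label $0$. Otherwise $r^\circ\ge r^*\ge\Lambda$ throughout. If the run is started, it is therefore never deleted. Moving each optimal center to a nearest point of its group in $X$ gives cost at most $r^*+8\eta r^\circ\le r^\circ$, so the run is valid. If it is never started, then $\Lambda\le\eta r^\circ$ at the end. The same argument shows that $H$ has a fair solution of cost at most $r^\circ$, so $C_H$ has label at most $(3+8\eta)r^\circ$. Finally, for $c\le5$,
\[
(c+8\eta)\frac{r^\circ}{r^*}\le\frac{(c+8\eta)(1+\eta)}{1-8\eta}\le c+\frac{54\eta}{1-8\eta}\le c+\epsilon.\qedhere
\]
\end{proof}

\subsection{The Streaming Stage}

Our basic structure $\Buf(b)$, for an integer $b\ge0$, is given in Alg.~\ref{alg:buffer}. It builds a greedy independent center set $P=(p_1,p_2,\dots)$, whose points we call \emph{pivots}. The first $j$ pivots are \emph{committed}, and a point is dropped from the buffer $R$ only when a committed pivot is near it. A run aborts and proposes nothing if one of its structures has more than $k$ pivots. Valid runs never abort.

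\begin{algorithm}[ht]
\caption{Buffered independent center set $\Buf(b)$}\label{alg:buffer}
Set $P\leftarrow()$, $j\leftarrow0$ and $R\leftarrow\emptyset$\;
\Upon{input $x$}{
 \lIf{$d(x,P)>2r$}{append $x$ to $P$}
 \lIf{$d(x,\{p_1,\dots,p_j\})>2r$}{add $x$ to $R$}
 \While{$|R|>b$}{
  Set $j\leftarrow j+1$, and remove from $R$ all points within $2r$ of $p_j$\;
 }
}
\end{algorithm}

\begin{lemma}\label{lem:buffer}
After each input, $P$ is a $2r$-independent center set of the inputs so far. The index $j$ is the least one for which at most $b$ inputs are farther than $2r$ from $\{p_1,\dots,p_j\}$, and $R$ consists of exactly these inputs.
\end{lemma}

\begin{proof}
The descriptions of $P$ and $R$ are preserved by every update. In particular $R$ is empty when $j=|P|$, so the loop ends. An index $i$ is passed only when more than $b$ inputs are farther than $2r$ from $\{p_1,\dots,p_i\}$, and this number never decreases.
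\end{proof}

The next lemma will show that committed pivots are likely to precede all centers of $C^r\cap T$.

\begin{lemma}\label{lem:race}
Consider a valid run. Suppose that before each arrival from $T$, the instance and the past arrivals determine a set $U$ of points that have not arrived. Suppose also that in every order, at most $k$ arrivals belong to the set $U$ of their step. Call a step \emph{heavy} if $|U|>b$. Then the probability that a point of $C^r$ arrives at a heavy step is at most $\kappa k^2/(b+1)$.
\end{lemma}

\begin{proof}
At a heavy step, the remaining points of $C^r$ have total weight at most $\kappa k$, while $U$ has weight at least $b+1$. Hence, for every step $i$,
\[
\Pr[\text{step $i$ is heavy and its point is in }C^r]\le\frac{\kappa k}{b+1}\Pr[\text{the point of step $i$ is in }U].
\]
The probabilities on the right sum to at most $k$.
\end{proof}

\section{Post-streaming Stage for General $m$}

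\subsection{Overview of the Summary}

In this section each run keeps the following, reading its seed first and then $T$.
\begin{itemize}
\item One $\Buf(b)$ on $X$. At the end, $P$ denotes its pivots, $A$ its committed pivots, and $R$ its buffer.
\item One $\Buf(0)$ on each $X_l$, with pivot set $\Gamma_l$.
\item For each $p\in P$ and each $l$, the first point of $S_l$ within distance $r$ of $p$ that arrives after $p$ becomes a pivot, if there is one. We call these points \emph{witnesses}.
\end{itemize}
Let $W$ consist of the seed, the sets $\Gamma_l$ and the witnesses. Then $|W|\le3mk+1\le4mk$. A valid run is \emph{good} if, for each $p\in A$, the set $W$ has a point within distance $r$ of $p$ in the same group as the center of $p$'s cluster.

\begin{lemma}\label{lem:good}
A valid run is good with probability at least $1-\kappa k^2/(b+1)$.
\end{lemma}

\begin{proof}
Let $U$ be the set of points of $X$ farther than $2r$ from the current pivots. None of them has been read. An arrival in $U$ becomes a pivot, so Lem.~\ref{lem:race} applies. By Lem.~\ref{lem:buffer}, $|U|>b$ as long as there are fewer than $|A|$ pivots. Suppose that no center arrives at a heavy step. Then every center is in the seed or arrives after all points of $A$ have become pivots. In the second case, the center of $p$'s cluster is stored as a witness for $p$, unless a witness from its group is already stored.
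\end{proof}

\subsection{Processing by Matching}

For a separated set $Z$, the procedure $\Match(Z,s)$ tries to choose for each $z\in Z$ a stored point within distance $s$, with at most $k_l$ of the choices in $S_l$. As in~\cite{CLLW16,JNN20}, this is a bipartite matching problem between $Z$ and the groups, with capacities $k_l$. If it succeeds, the chosen points form a fair set. The run makes two attempts:
\begin{enumerate}
\item[(1)] Propose $\Match(P,3r)$ with claimed cost $5r$.
\item[(2)] Compute a $2r$-independent center set $Y$ of $\{x\in R:d(x,A)>3r\}$. Propose $\Match(A\cup Y,r)$ with claimed cost $4r$.
\end{enumerate}
Attempt (1) is the general-metric form of the flow algorithm of~\cite{LJGC26}.

\begin{lemma}\label{lem:match}
Whenever an attempt succeeds, its claim is true. Attempt (1) succeeds in every valid run, and attempt (2) succeeds in every good run.
\end{lemma}

\begin{proof}
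Every point of $X$ is within $2r$ of $P$, which proves the first claim. For the second, a point within $3r$ of $A$ is within $4r$ of a chosen center. Any other point is in $R$ and within $2r$ of $Y$, so it is within $3r$ of a chosen center.

In a valid run, the points of $P$ have distinct centers in $C^r$. If the center of $p$ is in $S_l$, then $\Gamma_l$ has a point within $2r$ of that center, and thus within $3r$ of $p$. These choices respect the quotas.

The set $A\cup Y$ is separated, so its points also have distinct centers. In a good run, each $p\in A$ has a stored point within distance $r$ in the group of its center. For $y\in Y$, the center $c$ satisfies $d(c,A)\ge d(y,A)-r>2r$. So $c$ itself is stored in $R$.
\end{proof}

\subsection{Processing by Enumeration}

To reach ratio $3$, we serve the committed pivots more closely than the buffered points:
\begin{enumerate}
\item[(3)] Search for a fair $C\subseteq W$ with $\cost(C,A)\le r$ and $\cost(C,R)\le3r$. Propose it with claimed cost $3r$.
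\end{enumerate}
Enumeration over the sets $\Gamma_l$ was used in~\cite{LJGC26}. Here the buffer and the witnesses let us verify a candidate with no loss in its radius.

\begin{lemma}\label{lem:enum}
Whenever attempt (3) succeeds, its claim is true. It succeeds in every good run.
\end{lemma}

\begin{proof}
Each point of $X\setminus R$ is within $2r$ of $A$, which proves the claim.

In a good run, replace each $c\in C^r\cap S_l$ as follows. Its cluster contains at most one point of $A$. If it contains $p\in A$, take a point of $W\cap S_l$ within distance $r$ of $p$. Otherwise take a point of $\Gamma_l$ within $2r$ of $c$. The resulting set is fair and serves $A$ within distance $r$. In both cases the replacement is within $2r$ of $c$, so all of $X$ is served within $3r$.
\end{proof}

\begin{theorem}\label{thm:general}
For every $m$, every $\epsilon\in(0,1]$ and every integer $b\ge0$, there is a one-pass algorithm for fair $k$-center that stores $O((mk+b)\epsilon^{-1}\log(2/\epsilon))$ points. Its time per point and its post-streaming time are polynomial in $m$, $k$, $b$ and $1/\epsilon$, and it has the following guarantees.
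\begin{enumerate}
\item[(1)] On every order, it returns a fair set of cost at most $(5+\epsilon)r^*$.
\item[(2)] In a $\kappa$-random order, the cost is at most $(4+\epsilon)r^*$ with probability at least $1-\kappa k^2/(b+1)$.
\item[(3)] With an extra factor $(4em)^k$ in the post-streaming time, the bound in (2) becomes $(3+\epsilon)r^*$.
\end{enumerate}
In particular, $b=\lceil\kappa k^2/\delta\rceil$ gives failure probability at most $\delta$.
\end{theorem}

\begin{proof}
There are at most $g$ runs, each storing $O(mk+b)$ points. Attempts (1) and (2) take polynomial time. Attempt (3), used only for part (3), examines at most $\sum_{i\le k}\binom{4mk}{i}\le(4em)^k$ sets.

All claims are true, so by Lem.~\ref{lem:guess}(2) the cost of the output is at most the least label. By Lem.~\ref{lem:guess}(3), we may assume that the run with guess $r^\circ$ is started. It is valid, and it is good with the probability given in Lem.~\ref{lem:good}. Lems.~\ref{lem:match} and~\ref{lem:enum} then provide proposals with the required labels.
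\end{proof}

\section{Streaming Two-Group Datasets in Polynomial Time}

For $m=2$ we can avoid the enumeration. We construct one solution that respects the first quota and another that respects the second. We then transform one into the other, closing at most one center per step and never using more than $k$ centers. Some intermediate solution must respect both quotas. The difficulty is to keep the discarded points served during this process.

\subsection{The Two-Level Streaming Stage}

Fix integers $b_1\ge b$. For each $l\in\{1,2\}$, a run keeps the following structures.
\begin{itemize}
\item A \emph{first-level} $\Buf(b_1)$ on $X_l$, reading the seed first. Let $a_1,a_2,\dots$ be its pivots.
\item For each $i\ge0$, a \emph{second-level} $\Buf(b)$ with index $i$. It is opened when $a_i$ becomes a pivot, or at the start of the run if $i=0$. It accepts the points of $X_{3-l}$ that are farther than $2r$ from $\{a_1,\dots,a_i\}$. It reads first such points of the seed, and then such points that arrive after its opening.
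\end{itemize}
The run also keeps witnesses for pairs. Let $p,q$ be any two pivots of any of these structures, possibly equal. For each group, the run stores the first point of that group within distance $r$ of both $p$ and $q$ that arrives after both have become pivots. There are $O(k^2)$ pivots, so the set $\Sigma$ of points stored by the run has size $O(k^4+kb+b_1)$.

At the end, let $A_l$ be the committed pivots of the first-level structure for $l$. Let $D_l$ be the committed pivots of its second-level structure with index $|A_l|$. Then $P_l=A_l\cup D_l$ is separated, and Lem.~\ref{lem:buffer} gives
\begin{equation}\label{eq:own}
x\in X_l\ \text{ and }\ d(x,A_l)>2r\quad\Longrightarrow\quad x\in\Sigma.
\end{equation}
We need two further properties, the first of which is defined for valid runs.
\begin{enumerate}
\item[(W)] If a point of $C^r$ is within distance $r$ of both $p,q\in P_1\cup P_2$, where $p=q$ is allowed, then so is some point of $\Sigma$ from the same group.
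\item[(R)] For $l=1,2$, every point of $X$ farther than $2r$ from $P_l$ is in $\Sigma$.
\end{enumerate}

\begin{lemma}\label{lem:W}
A valid run satisfies (W) with probability at least $1-2\kappa k^2/(b+1)$.
\end{lemma}

\begin{proof}
Fix $l$. While more than $b_1$ points of $X_l$ are farther than $2r$ from the current first-level pivots, let $U$ be the set of these points. Once this fails, the instance and the past arrivals determine $A_l$, and the second-level structure with index $|A_l|$ is open. From then on, let $U$ be the set of points of $X_{3-l}$ that have not arrived and are farther than $2r$ from both $A_l$ and the current pivots of that structure.

Each arrival in $U$ becomes a point of $A_l$ or a pivot of that structure. These points form a separated set, so there are at most $k$ such arrivals. By Lem.~\ref{lem:buffer}, every step up to and including the one that creates the last pivot of $P_l$ is heavy. Apply Lem.~\ref{lem:race} for $l=1,2$. With the stated probability, every point of $C^r$ is in the seed or arrives after all points of $P_1\cup P_2$ have become pivots. The witness rule then gives (W).
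\end{proof}

Property (R) is not automatic, because a second-level structure misses the points of $T$ that arrive before it is opened. We also need (R) for invalid runs, since their proposals may be selected.

\begin{lemma}\label{lem:R}
For any run, the probability that it reaches the end of the stream without aborting and violates (R) is at most $4\kappa k(k+b+1)/(b_1+1)$.
\end{lemma}

\begin{proof}
For the analysis, let all structures continue to the end, ignoring abortion and deletion. Generate $T$ by independent exponential times $t_x$, measured from the start of the run. Fix $l$. Let $\tau$ be the time at which first-level pivot number $\min\{|A_l|,k\}$ is created. We put $\tau=0$ if $A_l=\emptyset$ or if this pivot is in the seed. While there are fewer than $|A_l|$ pivots, more than $b_1$ remaining points would create the next one. By memorylessness,
\[
\mathbb E[\tau]\le k/(b_1+1).
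\]

Condition on the arrival times in $T\cap S_l$, which determine $A_l$ and $\tau$. We may assume $|A_l|\le k$, since otherwise the run aborts. Put $\Omega=\{x\in T\cap S_{3-l}:d(x,A_l)>2r\}$. The second-level structure with index $|A_l|$ reads some fixed seed points and then the points $x\in\Omega$ with $t_x>\tau$. By~\eqref{eq:own} and Lem.~\ref{lem:buffer}, property (R) can fail for $l$ only at a point $x\in\Omega$ with $t_x\le\tau$ and $d(x,D_l)>2r$.

For $x\in\Omega$, let $\mathcal E_x$ be the following event: when $x$ is omitted from the stream, this structure ends with at most $k$ committed pivots, all farther than $2r$ from $x$. This event is independent of $t_x$. If the run does not abort and (R) fails at $x$, then $\mathcal E_x$ holds and $t_x\le\tau$.

We claim that in every outcome, at most $k+b+1$ points $x$ satisfy both $\mathcal E_x$ and $t_x>\tau$. Let $p_1,p_2,\dots$ be the actual pivots of the structure, and let $U_i$ be the set of its inputs farther than $2r$ from $\{p_1,\dots,p_i\}$. Take such an $x$, and let $s\le k$ be the number of pivots committed when $x$ is omitted.
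\begin{itemize}
\item If $x$ is read before the last of those $s$ pivots, then the two executions agree until $x$ is read. So $x$ becomes one of the first $k$ actual pivots.
\item Otherwise those pivots are $p_1,\dots,p_s$. Then $x\in U_s$ and $|U_s|\le b+1$. This includes the case $s=0$.
\end{itemize}
The sets $U_i$ are nested, so the second case accounts for at most $b+1$ points. This proves the claim.

Taking expectations gives $\sum_{x\in\Omega}\Pr[\mathcal E_x]\Pr[t_x>\tau]\le k+b+1$. Moreover, $\Pr[t_x\le\tau]\le(e^{\kappa\tau}-1)\Pr[t_x>\tau]$. The conditional failure probability for $l$ is therefore at most
\[
\min\{1,(e^{\kappa\tau}-1)(k+b+1)\}\le2\kappa\tau(k+b+1),
\]
where we use $e^y-1\le2y$ for $0\le y\le1$. Averaging over the conditioning and summing over $l=1,2$ completes the proof.
\end{proof}

\subsection{Overview of Post-streaming Stage}

A \emph{cover} is a set $C\subseteq\Sigma$ with $\cost(C,\Sigma)\le3r$ and with $\cost(C,P_l)\le r$ for at least one $l$. This can be checked from the summary. Under (R), every cover satisfies $\cost(C,X)\le3r$. A \emph{walk} is a sequence of covers, each of size at most $k$, in which each cover omits at most one point of its predecessor. A step may add any number of points.

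In Lems.~\ref{lem:ends}--\ref{lem:walk} we assume that the run is valid and satisfies (W). Let $\nu(Z)$ be the number of clusters that meet $Z$. The algorithm never needs to compute $\nu$.

\begin{definition}[Frame]
A \emph{frame} is a pair $(K,Z)$ of subsets of $\Sigma$ such that $Z$ contains $P_1$ or $P_2$, $\cost(K,Z)\le r$, and $|K|\le\nu(Z)$. A \emph{completion} of $Z$ is a $2r$-independent center set of $\{x\in\Sigma:d(x,Z)>2r\}$.
\end{definition}

If $(K,Z)$ is a frame and $L$ is a completion of $Z$, then $K\cup L$ is a cover. The points of $L$ lie in distinct clusters that avoid $Z$, so $|K\cup L|\le\nu(Z)+|L|\le k$.

Two frames are \emph{adjacent} if they can be named $(K,Z)$ and $(K',Z')$ so that one of the following holds:
\begin{enumerate}
\item[(a)] $Z'=Z$, and $K'$ is obtained from $K$ by replacing one point;
\item[(b)] $Z\subseteq Z'$, $K\subseteq K'$ and $|K'|\le|K|+1$.
\end{enumerate}
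We construct two extreme frames, join them by adjacent frames, and turn the resulting chain into a walk.

\subsection{Processing of the Extreme Solutions}

The following construction adapts the argument of Guo et al.~\cite{GLJC26} for streams sorted by group. For $l\in\{1,2\}$, let $Y_l$ be a $2r$-independent center set of
\[
\{x\in\Sigma:\ d(x,A_l)>3r,\ d(x,D_l)>2r\},
\]
and put $Z_l=P_l\cup Y_l$. For $z\in Z_l\setminus S_l$, let $f_l(z)$ be a point of $\Sigma\cap S_l$ within distance $r$ of $z$, if there is one. For all other $z\in Z_l$, let $f_l(z)=z$. Put $K_l=f_l(Z_l)$.

\begin{lemma}\label{lem:ends}
The pair $(K_l,Z_l)$ is a frame. The set $K_l$ is itself a cover, with $|K_l|\le k$ and $|K_l\cap S_{3-l}|\le k_{3-l}$.
\end{lemma}

\begin{proof}
The set $Z_l$ is separated. So $f_l$ is injective and $|K_l|=|Z_l|=\nu(Z_l)\le k$, and the pair is a frame. Every stored point is within $3r$ of $A_l\subseteq K_l$ or within $2r$ of $D_l\cup Y_l$. Hence $K_l$ is a cover.

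Suppose $f_l(z)\in S_{3-l}$, so that $z\in D_l\cup Y_l$. Let $c$ be the center of $z$'s cluster, and assume $c\in S_l$. If $z\in D_l$, then (W) gives a point of $\Sigma\cap S_l$ within distance $r$ of $z$. If $z\in Y_l$, then $d(c,A_l)>2r$, and $c$ is such a point by~\eqref{eq:own}. Both cases contradict the definition of $f_l(z)$. Thus $c\in C^r\cap S_{3-l}$. Distinct points $z$ have distinct centers, which gives the bound.
\end{proof}

\subsection{Processing of the Exchanges}

\begin{lemma}\label{lem:chain}
A chain of $O(k)$ frames from $(K_2,Z_2)$ to $(K_1,Z_1)$, with consecutive frames adjacent, can be computed in polynomial time.
\end{lemma}

\begin{proof}
Build a bipartite graph on disjoint copies of $P_1$ and $P_2$. Join $p$ and $q$ if some stored point is within distance $r$ of both, and fix one such point for the edge. Compute a maximum matching $\mu$. For a matched vertex $p$, let $u(p)$ be the point fixed for its matching edge. For an unmatched vertex, let $u(p)=p$. Let $K^*$ be the set of all values of $u$.

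Adjacency is symmetric, so it suffices to join $(K_l,Z_l)$ to $(K^*,P_1\cup P_2)$ for each $l$. We modify the current pair $(K,Z)$ in four phases.
\begin{enumerate}
\item For each $z\in Y_l$ in turn, remove $z$ from $Z$ and $f_l(z)$ from $K$.
\item For each $p\in P_l$ in turn, replace $f_l(p)$ by $u(p)$.
\item Add all matched points of $P_{3-l}$ to $Z$, leaving $K$ unchanged.
\item Add the unmatched points of $P_{3-l}$, one at a time, to both $K$ and $Z$.
\end{enumerate}
In Phases 1 and 2, the set $Z$ is separated and $K$ consists of one point within distance $r$ of each point of $Z$. These pairs are frames. Phase 3 adds points that are already within distance $r$ of $K$, and it cannot decrease $\nu(Z)$.

In Phase 4 we have $Z=P_l\cup Y$, where $Y\subseteq P_{3-l}$ contains all matched points of $P_{3-l}$. Thus $|K|\le|P_l|+|Y|-|\mu|$. A cluster contains at most one point of $P_l$ and at most one point of $Y$. By (W), each cluster that meets both sets gives an edge, and these edges form a matching. So there are at most $|\mu|$ such clusters, and
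\[
\nu(Z)\ge|P_l|+|Y|-|\mu|\ge|K|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:walk}
Let $(K,Z)$ and $(K',Z')$ be adjacent frames, in either order, and let $L$ be a completion of $Z$. In polynomial time we can find a completion $L'$ of $Z'$ and a walk from $K\cup L$ to $K'\cup L'$.
\end{lemma}

\begin{proof}
If $Z'\subseteq Z$, extend $L$ greedily to a completion $L'$ of $Z'$. Since $|K\setminus K'|\le1$, one step suffices.

Otherwise $Z\subseteq Z'$, $K\subseteq K'$ and $|K'|\le|K|+1$. Let $y_1,\dots,y_s$ be the points of $L$ within $2r$ of $Z'$, in an order chosen below. If $s=0$, then $L$ is a completion of $Z'$ and one step suffices. If $s>0$, put $L_0=L$. To obtain $L_i$ from $L_{i-1}$, remove $y_i$, and then add stored points that are farther than $2r$ from both $Z'$ and the current set, one at a time, until none is left.

For $i\ge1$, every stored point is within $2r$ of $Z'\cup L_i$, so $K'\cup L_i$ is a cover. The set $L_s$ is a completion of $Z'$. Each step of the sequence
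\[
K\cup L,\quad K'\cup L_1,\quad\dots,\quad K'\cup L_s
\]
omits at most one point. It remains to bound the sizes.

Each $L_i$ is separated, and its points are farther than $2r$ from $Z$. So it occupies $|L_i|$ clusters that avoid $Z$. If $\nu(Z')=\nu(Z)$, then $|K'|+|L_i|\le\nu(Z)+|L_i|\le k$ for any order of the $y_i$.

If $\nu(Z')>\nu(Z)$, take a cluster $O$ that meets $Z'$ but not $Z$. It contains at most one point of $L$. Such a point is within $2r$ of $Z'$; suppose that it is listed as $y_1$. Every added point is farther than $2r$ from $Z'$ and hence lies outside $O$. So $L_i$ avoids $O$ for all $i\ge1$, and
\[
|K'|+|L_i|\le\nu(Z)+1+|L_i|\le k.
\]
The algorithm tries each of the at most $k$ choices of $y_1$, and keeps one sequence in which all sets have size at most $k$.
\end{proof}

Alg.~\ref{alg:two} combines these steps. In a run that is invalid or violates (W), a step may fail to produce covers of size at most $k$. The run then stops and proposes nothing.

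\begin{algorithm}[ht]
\caption{Post-streaming stage for two groups}\label{alg:two}
Compute $(K_1,Z_1)$, $(K_2,Z_2)$ and the chain of Lem.~\ref{lem:chain}\;
Begin a walk with $K_2$, followed by $K_2\cup L$ for a completion $L$ of $Z_2$\;
Extend it along the chain by Lem.~\ref{lem:walk}, ending at a set $K_1\cup L'$\;
Remove the points of $L'\setminus K_1$ one at a time\;
Propose a fair cover on the walk, if there is one, with claimed cost $3r$\;
\end{algorithm}

\begin{theorem}\label{thm:two}
Let $m=2$, $\epsilon,\delta\in(0,1]$ and $\kappa\ge1$. There is a one-pass algorithm that, in every $\kappa$-random order, returns a fair set of cost at most $(3+\epsilon)r^*$ with probability at least $1-\delta$. It stores
\[
O\!\left(gk^4+g^2\kappa^2k^3/\delta^2\right)
\]
points, where $g=O(\epsilon^{-1}\log(2/\epsilon))$. Its time per point and its post-streaming time are polynomial in this bound.
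\end{theorem}

\begin{proof}
Take $b=\lceil4\kappa k^2/\delta\rceil$ and $b_1=\lceil8g\kappa k(k+b+1)/\delta\rceil$. There are at most $g$ runs, which gives the memory and time bounds.

Consider a valid run that satisfies (W). By Lems.~\ref{lem:ends}--\ref{lem:walk}, Alg.~\ref{alg:two} builds a walk from $K_2$ to $K_1$. Let $C$ be its first cover with $|C\cap S_2|\le k_2$. It exists because $K_1$ qualifies. If $C$ is the initial cover $K_2$, then $|C\cap S_1|\le k_1$ by Lem.~\ref{lem:ends}. Otherwise its predecessor has at least $k_2+1$ points of $S_2$, and at most one of them was omitted. Hence $|C\cap S_2|=k_2$ and $|C\cap S_1|\le k-k_2=k_1$. In both cases $C$ is fair.

By Lems.~\ref{lem:guess}(3) and~\ref{lem:W}, some label is therefore at most $(3+\epsilon)r^*$, except with probability $\delta/2$. Next, apply Lem.~\ref{lem:R} to each of the at most $g$ fixed guesses from Lem.~\ref{lem:guess}(1). Except with probability $\delta/2$, every final run that has not aborted satisfies (R), so all claims are true. Lem.~\ref{lem:guess}(2) then bounds the cost of the output.
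\end{proof}

Unlike Thm.~\ref{thm:general}, this theorem gives no bound on the cost for the exceptional orders.

\section{Lower Bounds}

We now allow randomized algorithms with unlimited auxiliary memory that store at most $M$ points between arrivals. As before, the metric is accessible only through stored points and the arriving point. We hide a useful center among many similar points, as in the $k$-center lower bound of Guha~\cite{Guh09}. As in~\cite{The26}, an isolated point lets us keep all quotas positive.

\subsection{The Hard Instances}

Let $V$ be a finite set, let $E$ be a nonempty family of nonempty subsets of $V$, and let $N\ge2$. The \emph{gadget} has \emph{candidates} $s_{v,1},\dots,s_{v,N}$ and a \emph{hub} $h_v$ for each $v\in V$. It also has a \emph{client} $z_e$ for each $e\in E$. Choose independent uniform indices $J_v\in[N]$. The candidate $c_v=s_{v,J_v}$ is \emph{special}, and the other candidates are \emph{ordinary}. Form a graph with the following edges.
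\begin{itemize}
\item Two candidates of the same $v$ are joined with length $2$.
\item Candidates of different elements are joined with length $1$ if both are special, and with length $3$ otherwise.
\item The hub $h_v$ is joined with length $1$ to each ordinary candidate of $v$.
\item The client $z_e$ is joined with length $1$ to $c_v$ for each $v\in e$.
\end{itemize}
Let $d$ be the shortest-path metric, truncated at $4$. Any point outside the gadget is at distance $4$ from all points of the gadget.

\begin{lemma}\label{lem:gadget}
(1) Unless both are special, two distinct candidates are at distance $2$ if they belong to the same element, and at distance $3$ otherwise. (2) The client $z_e$ is at distance $3$ from the ordinary candidates of elements of $e$. It is at distance $4$ from all other ordinary candidates and from all hubs. (3) If $I\subseteq V$ meets every $e\in E$, then the hubs and $\{c_v:v\in I\}$ serve the gadget within distance $1$.
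\end{lemma}

\begin{proof}
Let $O_v$ consist of $h_v$ and the ordinary candidates of $v$. Two candidates in $O_v$ are at distance $2$. Every edge leaving $O_v$ starts at an ordinary candidate. It either ends at $c_v$ and has length $2$, or ends at a candidate of another element and has length $3$. This proves (1). Reaching $z_e$ costs at least one more unit, and at least two more from $c_v$ if $v\notin e$. Starting at the hub adds another unit. This proves (2). For (3), the hubs serve the ordinary candidates. The chosen special candidates serve all clients and all other special candidates.
\end{proof}

Let $\mathcal F$ be the event that all special candidates of the gadget arrive before all of its hubs and clients.

\begin{lemma}\label{lem:hide}
Suppose that the arrival order and the rest of the instance are independent of $(J_v)_{v\in V}$. The probability that $\mathcal F$ occurs and the output contains a special candidate of the gadget is at most $(|V|+1)M/N$.
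\end{lemma}

\begin{proof}
Fix the order, the rest of the instance and the algorithm's random bits. Let $i_0$ be the step at which the first hub or client of the gadget arrives. Consider a reference execution of the earlier steps, in which candidates of the same element are at distance $2$ and candidates of different elements are at distance $3$. It does not depend on the indices $J_v$. For $i\le i_0$, let $M_i$ be its stored set just before step $i$.

The set $M_{i_0}$ contains a special candidate with probability at most $M/N$. Next fix $u\in V$ and condition on $J_u$. If $c_u$ arrives at a step $i<i_0$, then $M_i$ contains another special candidate with probability at most $M/N$.

Suppose that none of these $|V|+1$ events occurs. Then the reference execution never has access to two special candidates at once. By Lem.~\ref{lem:gadget}(1), the real execution agrees with it before step $i_0$, and holds no special candidate when that step begins. Under $\mathcal F$, all of them have already been discarded.
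\end{proof}

\subsection{Optimality of the Ratios}

\begin{theorem}\label{thm:lb3}
For every constant $\pi\in(0,1]$ there are positive quotas $k_1,k_2$ with the following property. Any one-pass algorithm for two groups that achieves a ratio below $3$ with probability at least $\pi$ in uniformly random order must store $\Omega(n)$ points.
\end{theorem}

\begin{proof}
Choose $q$ with $(2/3)^q\le\pi/2$. Take $q$ independent gadgets with $V=\{v\}$ and $E=\{\{v\}\}$, and one further point $o$. Put the candidates and hubs in $S_1$, with $k_1=2q$. Put the clients and $o$ in $S_2$, with $k_2=1$. Then $n=q(N+2)+1$, and $r^*\le1$ by Lem.~\ref{lem:gadget}(3).

A fair set of cost below $3$ contains $o$, and therefore no client. By Lem.~\ref{lem:gadget}(2), it contains the special candidate of every gadget. The events $\mathcal F$ of the gadgets are independent, and each has probability $1/3$. Lem.~\ref{lem:hide} now gives $\pi\le(2/3)^q+2qM/N$. Hence $M\ge\pi N/(4q)=\Omega(n)$.
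\end{proof}

\begin{theorem}\label{thm:lb4}
Fix constants $\pi,\beta\in(0,1]$ and $a,\gamma>0$. Suppose that a one-pass algorithm for three groups runs in time polynomial in $n$ and $k$, stores $O(k^an^{1-\beta})$ points, and achieves a ratio below $4$ with probability at least $\pi$ in every $k^\gamma$-random order. Then $\mathrm{NP}=\mathrm{RP}$.
\end{theorem}

\begin{proof}
We decide whether a graph $(V,E)$ with $E\ne\emptyset$ has a vertex cover of size at most $t$, where $1\le t\le|V|$. Put
\[
\sigma=|V|+|E|,\qquad\kappa=\lceil4|V|\sigma/\pi\rceil,\qquad k=\max\{t+|V|+1,\lceil\kappa^{1/\gamma}\rceil\}.
\]
Take the gadget for $(V,E)$ and one further point $o$. The candidates form $S_1$, with $k_1=t$. The hubs form $S_2$, with $k_2=k-t-1\ge|V|$. The clients and $o$ form $S_3$, with $k_3=1$. Since $n=|V|N+\sigma+1$, a polynomially large $N$ ensures $(|V|+1)M/N\le\pi/4$.

Give all candidates weight $\kappa\le k^\gamma$ and all other points weight $1$. The order is independent of the indices $J_v$. A given hub or client precedes a given special candidate with probability $1/(\kappa+1)$. So $\mathcal F$ fails with probability at most $\pi/4$.

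Run the algorithm on this stream. Let $I$ be the set of vertices that have a candidate in the output. Accept if $I$ is a vertex cover of size at most $t$. This procedure takes polynomial time and never accepts a no-instance.

For a yes-instance, $r^*\le1$ by Lem.~\ref{lem:gadget}(3). By Lem.~\ref{lem:hide}, with probability at least $\pi/2$ the output is fair, has cost below $4$, and contains no special candidate. Such an output contains $o$ and hence no client. By Lem.~\ref{lem:gadget}(2), each client $z_e$ is then served by an ordinary candidate of an endpoint of $e$. So $I$ is a vertex cover and $|I|\le k_1=t$. Repeating the procedure a constant number of times places Vertex Cover in RP.
\end{proof}

For constant $\epsilon$ and $\delta$ and for $\kappa=k^\gamma$, the algorithms of Thm.~\ref{thm:general}(2) and Thm.~\ref{thm:two} satisfy these resource bounds. So, unless $\mathrm{NP}=\mathrm{RP}$, the polynomial-time threshold in this model is $3$ for two groups and $4$ for three groups. Adding isolated points in new groups extends the latter to every fixed $m\ge3$.

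\section{Conclusion}

We showed that one pass gives ratio $3+\epsilon$ for fair $k$-center on almost every arrival order, with memory that depends on neither the stream length nor the aspect ratio. The constant $3$ is optimal with sublinear memory. For two groups this ratio is reached in polynomial time. For more groups, polynomial time gives $4+\epsilon$ on almost every order and $5+\epsilon$ on all orders.

Two questions remain open. Our hardness result for ratios below $4$ uses biased arrival rates, so a polynomial-time ratio of $3+\epsilon$ may still be possible for three or more groups in uniformly random order. It would also be useful to know whether the buffer size $k^2/\delta$ can be made nearly linear in $k$.

\end{document}
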